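# Sparse Linear Regression Is NP-Hard for Every Small Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sparse linear regression when the learner sees every feature and may use a predictor of any form. A $k$-sparse regressor in $d$ dimensions can be written with $O(k\log d)$ bits, and an *inefficient* algorithm finds one. We show that unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm can compete with $d^{\epsilon}$-sparse regressors using predictors that carry only $d^{1-\epsilon}$ bits of information about the data. This holds for noiseless Gaussian data, even if the predictor need only explain a $1/d$ fraction of the variance, and the exponent is optimal. In the online setting, no efficient learner whose predictors or memory fit in $d^{1-\epsilon}$ bits has regret $\mathrm{poly}(d)T^{1-\delta}$. Under pure differential privacy, efficient learners need more than $d^{1-\epsilon}$ samples, with no restriction on their output, whereas $O(k\log d)$ samples suffice without a time limit.

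## 1 Introduction

A sparse regressor is attractive for two reasons. It reads few features, and it has a short description, so it is cheap to store, to transmit and to release privately. Foster, Kale and Karloff (2016) showed that an efficient learner cannot in general have the first benefit. An online learner that reads $O(k\log d)$ features per round cannot compete with the best $k$-sparse regressor unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Their theorem allows the prediction to be any function of the features that were read.

The second benefit seems easier to obtain, because a predictor can be small without being sparse. It can hash the features, share weights, store a sketch of a dense regressor, or be a small nonlinear program. Such a predictor reads every feature, so hardness results for feature selection do not apply to it.

In this paper we show that no such method works in general. Fix any $\epsilon>0$, let $k=d^\epsilon$, and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

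1. **Information.** No polynomial-time learner whose output carries $O(d^{1-\epsilon})$ bits about its input can explain a $1/d$ fraction of the variance on all noiseless Gaussian instances (Theorem 3).
2. **Privacy.** No polynomial-time learner with pure differential privacy can do so from $d^{1-\epsilon}$ samples (Corollary 1). An inefficient one needs $O(k\log d)$. This is a computational-statistical gap for fully improper learners that rests on NP-hardness alone.
3. **Regret.** No polynomial-time online learner with predictors of $d^{1-\epsilon}$ bits has regret $\mathrm{poly}(d)T^{1-\delta}$, even if it sees all features and keeps all past data (Theorem 4). With $\tilde O(d)$ bits, gradient descent succeeds.

The proof has two parts. We first split the label into real-valued shares. For a satisfiable formula a few shares determine the label, and for an unsatisfiable one any $d^{1-\epsilon}$ shares are useless. We then mask each share with a secret linear combination of two extra features. A sparse regressor removes the few masks it needs. We prove that any other predictor must pay in information for the masks it removes.

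Our results do not bound the sample complexity of learners that are neither private nor limited in information.

## 2 Related Work and Known Results

The limited-observation problem was posed by Zolghadr et al. (2013) and Kale (2014). Efficient algorithms under conditions on the design were given by Kale et al. (2017) and Ito et al. (2017), and Cao et al. (2026) study its minimax regret.

Finding a sparse regressor is NP-hard (Natarajan, 1995). Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015) proved statistical and approximate versions, the latter allowing $2^{\log^{1-\delta}d}$ times more variables. These results require the output to be a sparse vector. For improper learners there are gaps under average-case or lattice assumptions (Buhai, Ding and Tiegel, 2024; Gupte, Vafa and Vaikuntanathan, 2024). Applebaum, Barak and Xiao (2008) give barriers to basing the hardness of unrestricted improper learning on NP-hardness.

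The closest earlier result is due to Hirahara (2022). He proved that it is NP-hard to learn parities on $n$ bits by programs that are $n^{1/(\log\log n)^{O(1)}}$ times longer than necessary. The plan of secret-sharing the label and giving each share its own key is his. His masks use arithmetic modulo 2, which a linear regressor cannot undo. Real linear masks leak correlations, and they need the different analysis of Theorem 2. One step of that analysis resembles the composition method in communication complexity (Shi and Zhu, 2009; Sherstov, 2011). Corollary 2 raises the hardness factor for learning programs to nearly linear.

Polynomial-factor hardness for lattice and coding problems was obtained recently (OpenAI, 2026; Song, 2026). Hair and Sahai (2026) proved that the minimum distance of a code over any field is NP-hard to approximate within $n^{1-\epsilon}$. The exponent in our Reduction 1 is therefore not new. We need a version that tolerates inverse-polynomial errors. This does not follow from the statement of their theorem, so Section 6 gives a complete proof.

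Learners that use little information were studied by Bassily et al. (2018), and sparse regression with little memory by Steinhardt and Duchi (2015). Private sparse regression is tractable under restricted strong convexity (Kifer, Smith and Thakurta, 2012). The computational lower bounds we know for improper private learning rest on cryptographic assumptions (Bun and Zhandry, 2016; Bun, 2020).

## 3 Notation and Setup

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the $\ell_2$ norm, and $\|\cdot\|_0$ for the number of nonzero coordinates. Information is measured in bits. Throughout, $\epsilon\in(0,1)$ is a constant and the dimension is sufficiently large. Algorithms read real numbers to polynomially many bits. Our distributions can be sampled to that precision with negligible statistical error, which we ignore.

A *predictor* is a binary string $\pi$. Its prediction on $\mathbf x$ is computed from $\pi$ and $\mathbf x$ by a polynomial-time, possibly randomized, evaluator. The designer of the learner chooses the evaluator, so $\pi$ may encode a vector, a sketch, a circuit or anything else.

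**The online problem.** Examples satisfy $\|\mathbf x_t\|\le1$ and $|y_t|\le1$. For $t=1,\dots,T$, a learner with *budget* $B$:

1. chooses a predictor $\pi_t$ of at most $B$ bits, using all past examples,
2. lets the evaluator compute $\hat y_t\in[-1,1]$ from $\pi_t$, $t$, $T$ and all of $\mathbf x_t$,
3. observes $(\mathbf x_t,y_t)$ and suffers loss $(\hat y_t-y_t)^2$.

Its regret is
$$\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\|\mathbf w\|_0\le k,\ \|\mathbf w\|\le1}\ \sum_{t=1}^T(\mathbf w\cdot\mathbf x_t-y_t)^2 .$$
An efficient learner that keeps only $B$ bits of memory between rounds is a special case, with $\pi_t$ the contents of its memory.

**The batch problem.** Let $\mathcal G(d,k)$ be the set of distributions of $(\mathbf x,y)$ in which $\mathbf x\in\mathbb R^d$ is a centered Gaussian vector and $y=\mathbf w\cdot\mathbf x$, where
$$\|\mathbf w\|_0\le k,\qquad \|\mathbf w\|\le d^{18},\qquad \mathbb E\|\mathbf x\|^2\le d^{36},\qquad \mathbb E y^2=1 .$$
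A learner maps $m$ independent examples to a predictor. The *risk* of the predictor is $\mathbb E(\hat y-y)^2$, so predicting zero has risk 1.

The *information cost* of a learner is the supremum, over all distributions of its input, of the mutual information between its input and its output. It is at most $B+1$ if the output always has at most $B$ bits.

A learner is *$\alpha$-differentially private* if changing one example changes the probability of every output by a factor of at most $e^\alpha$. The output distributions on any two inputs are then within a factor $e^{\alpha m}$. Hence the information cost is at most $\alpha m\log_2e$, however long the output is.

## 4 Upper bound

The following benchmarks come from standard methods.

**Theorem 1.**

1. *An inefficient online learner with budget $O(k\log(dT))$ has expected regret $O(\sqrt{kT\log(dT)})$.*
2. *An efficient online learner with budget $O(d\log(dT))$ has regret $O(\sqrt T)$.*
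3. *An inefficient $1$-differentially private learner uses $O(k\log d)$ samples and, on every distribution in $\mathcal G(d,k)$, has risk at most $0.1$ with probability at least $0.9$.*

*Proof.* Round the coordinates of a vector in the unit ball toward zero, to multiples of $1/(dT)$. This changes its total loss by at most 4. For the first claim, run Hedge (Freund and Schapire, 1997) on the $(dT)^{O(k)}$ rounded $k$-sparse vectors. For the second, run online gradient descent (Zinkevich, 2003) on the unit ball and predict with the rounded iterate.

For the third we follow Kasiviswanathan et al. (2011). Consider the $d^{O(k)}$ vectors that are $k$-sparse and whose coordinates are multiples of $d^{-20}$ in $[-d^{18},d^{18}]$. Say that $\mathbf w$ errs on an example if $|\mathbf w\cdot\mathbf x-y|>0.1$. Output $\mathbf w$ with probability proportional to $\exp(-\frac12\#\text{errors})$. This is $1$-differentially private.

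The rounded target has a residual of standard deviation at most $1/d$, so its error probability is $o(1)$. By Hoeffding's inequality and a union bound, $O(k\log d)$ samples ensure that, with probability $0.9$, the output has error probability at most $1/2$. Its residual is a centered Gaussian, which must then have variance below $0.1$. ∎

## 5 Computational lower bound

We turn a 3CNF formula into a random Gaussian regression problem with two properties:

1. If the formula is satisfiable, a sparse regressor has zero loss.
2. If it is not, each fixed predictor is useful on only an exponentially small fraction of the problems.

The starting point is the following reduction, which is proved in Section 6.

**Reduction 1.** *For every constant $\epsilon\in(0,1)$, a randomized polynomial-time algorithm maps a 3CNF formula $\phi$ of size $N$ to a matrix $A\in\{0,\pm1\}^{n\times n}$ and a vector $\mathbf c\in\{0,1\}^n$, with $n\ge N$, such that with probability $1-o(1)$:*

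1. *if $\phi$ is satisfiable, there is $\mathbf z\in\mathbb Z^n$ with $\|\mathbf z\|_1\le n^\epsilon$, $A\mathbf z=\mathbf 0$ and $\mathbf c\cdot\mathbf z=1$;*
2. *if $\phi$ is unsatisfiable, then $|\mathbf c\cdot\mathbf z|\le n\|A\mathbf z\|_1$ for all $\mathbf z\in\mathbb R^n$ with $\|\mathbf z\|_0\le n^{1-\epsilon}$.*

Apply Reduction 1 with $\epsilon/2$ in place of $\epsilon$, and fix an outcome $(A,\mathbf c)$ with these properties. Set
$$d=3n,\qquad K=\lfloor n^{1-\epsilon/2}\rfloor,\qquad q=n^8,\qquad \Lambda=n^{16}.$$
Draw independent *keys* $\mathbf f_1,\dots,\mathbf f_n\sim\mathcal N(0,I_2)$. They define a distribution $P_{\mathbf f}$ on examples as follows. Draw $y\sim\mathcal N(0,1)$, $\boldsymbol\rho\sim\mathcal N(0,I_n)$ and $\mathbf g_1,\dots,\mathbf g_n\sim\mathcal N(0,I_2)$ independently, and put
$$\boldsymbol\sigma=y\,\mathbf c+qA^\top\boldsymbol\rho,\qquad u_i=\mathbf f_i\cdot\mathbf g_i,\qquad \mathbf x=(\mathbf g,\ \boldsymbol\sigma+\Lambda\mathbf u)\in\mathbb R^{d}.$$
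The $\sigma_i$ are the shares and the $\Lambda u_i$ are the masks.

**Theorem 2.**

1. *If $\phi$ is satisfiable, then $P_{\mathbf f}\in\mathcal G(d,d^\epsilon)$ with probability $1-o(1)$.*
2. *If $\phi$ is unsatisfiable, then for every measurable $\Phi:\mathbb R^d\to[-1,1]$ and every $\chi$ with $\mathbb E\chi(y)=0$ and $\mathbb E\chi(y)^2\le1$,*
$$\Pr_{\mathbf f}\Big[\ \mathbb E_{P_{\mathbf f}}[\chi(y)\Phi(\mathbf x)]\ge d^{-3}\ \Big]\le2^{-K}.$$

*Proof.* Suppose $\phi$ is satisfiable, and let $\mathbf z$ be as in Reduction 1. Then
$$y=\mathbf z\cdot\boldsymbol\sigma=\sum_i z_i\big((\sigma_i+\Lambda u_i)-\Lambda\,\mathbf f_i\cdot\mathbf g_i\big).$$
This is a linear function $\mathbf w\cdot\mathbf x$ of at most $3n^{\epsilon/2}\le d^\epsilon$ features. With probability $1-o(1)$ all keys satisfy $\|\mathbf f_i\|^2\le n$. In that case $\|\mathbf w\|\le d^{18}$ and $\mathbb E\|\mathbf x\|^2\le d^{36}$.

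Now suppose $\phi$ is unsatisfiable. Let $\mathcal B$ be the set of keys in the second claim, and assume $\Pr[\mathcal B]>2^{-K}$. For $\boldsymbol\sigma\in\mathbb R^n$ and $y\in\mathbb R$, define
$$\psi(\boldsymbol\sigma)=\mathbb E\big[\Phi(\mathbf g,\boldsymbol\sigma+\Lambda\mathbf u)\,\big|\,\mathbf f\in\mathcal B\big],\qquad \Psi(y)=\mathbb E_{\boldsymbol\rho}\,\psi(y\mathbf c+qA^\top\boldsymbol\rho).$$
Both functions are bounded by 1 everywhere, and the definition of $\mathcal B$ gives
$$\mathbb E[\chi(y)\Psi(y)]\ge d^{-3}.\tag{1}$$
We will show that $\Psi$ is too flat for (1) to hold.

Let $S_i$ be the operator that convolves a function on $\mathbb R^n$ with $\mathcal N(0,q^2)$ in coordinate $i$. For $J\subseteq[n]$, let $\Delta_J=\prod_{i\in J}(1-S_i)$. These operators act on $\Phi$ through its second argument.

*Step 1: $\psi$ cannot be rough in many coordinates at once.* We claim that
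$$\|\Delta_J\psi\|_\infty\le2^{K/2}(3/n^2)^{|J|}.\tag{2}$$
Fix $\boldsymbol\sigma$, and let $F(\mathbf f)=\mathbb E_{\mathbf g}(\Delta_J\Phi)(\mathbf g,\boldsymbol\sigma+\Lambda\mathbf u)$. Then $\Delta_J\psi(\boldsymbol\sigma)=\mathbb E[F\mid\mathcal B]$. By Cauchy–Schwarz its absolute value is at most $2^{K/2}(\mathbb EF^2)^{1/2}$, where the keys are no longer conditioned.

Let $\mathbf g'$ be an independent copy of $\mathbf g$, and let $u_i'=\mathbf f_i\cdot\mathbf g_i'$. Then
$$\mathbb EF^2=\mathbb E\big[(\Delta_J\Phi)(\mathbf g,\boldsymbol\sigma+\Lambda\mathbf u)\cdot(\Delta_J\Phi)(\mathbf g',\boldsymbol\sigma+\Lambda\mathbf u')\big].$$
Condition on $\mathbf g,\mathbf g',\mathbf u'$. The second factor is now fixed and has absolute value at most $2^{|J|}$. The variables $\Lambda u_i$ are independent Gaussians with standard deviations $s_i=\Lambda|\xi_i|$, where $\xi_i$ is the component of $\mathbf g_i$ orthogonal to $\mathbf g_i'$.

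The conditional mean of the first factor is therefore the integral of $\Phi$ against a product of signed measures. For $i\notin J$, the $i$-th measure is a probability measure. For $i\in J$, it is a Gaussian minus its convolution with $\mathcal N(0,q^2)$. Shifting a Gaussian density of standard deviation $s$ by $a$ changes it by at most $|a|/s$ in $L_1$. So this measure has norm at most $\min(2,q/s_i)\le\sqrt{2q/s_i}$.

The $\xi_i$ are independent standard Gaussians, and $\mathbb E|\xi_i|^{-1/2}<2$. Hence
$$\mathbb EF^2\le\big(4\sqrt{2q/\Lambda}\big)^{|J|}\le(9/n^4)^{|J|},$$
which proves (2).

*Step 2: discard the large sets.* Expanding $\prod_i(S_i+(1-S_i))$ gives $\psi=\sum_J\psi_J$, where $\psi_J=(\prod_{i\notin J}S_i)\Delta_J\psi$. Put
$$\Psi_J(y)=\mathbb E_{\boldsymbol\rho}\,\psi_J(y\mathbf c+qA^\top\boldsymbol\rho),\qquad \widetilde\Psi=\sum_{|J|\le K}\Psi_J .$$
The $S_i$ do not increase the supremum norm, so (2) gives
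$$\|\Psi-\widetilde\Psi\|_\infty\le2^{K/2}\sum_{j>K}(3/n)^j\le2^{-K}.\tag{3}$$
In particular $\|\widetilde\Psi\|_\infty\le2$.

*Step 3: each remaining term is smooth in $y$.* Let $|J|\le K$. By Reduction 1, the map $A\mathbf z\mapsto\mathbf c\cdot\mathbf z$, for $\mathbf z$ supported on $J$, is a well-defined linear functional of norm at most $n$ with respect to $\ell_1$. Extend it to $\mathbb R^n$ by the Hahn–Banach theorem. This gives $\boldsymbol\lambda$ with $\|\boldsymbol\lambda\|_\infty\le n$ such that $\mathbf v=\mathbf c-A^\top\boldsymbol\lambda$ vanishes on $J$.

Let $\boldsymbol\nu$ be a standard Gaussian vector on the coordinates outside $J$. Then
$$\Psi_J(y)=\mathbb E\,(\Delta_J\psi)\Big(qA^\top\big(\boldsymbol\rho+\tfrac yq\boldsymbol\lambda\big)+q\big(\boldsymbol\nu+\tfrac yq\mathbf v\big)\Big).$$
This has the form $\mathbb E\,\Theta(\boldsymbol\omega+y\boldsymbol\theta)$, where $\boldsymbol\omega=(\boldsymbol\rho,\boldsymbol\nu)$ is standard Gaussian, $|\Theta|\le2^{|J|}$ and $\boldsymbol\theta=(\boldsymbol\lambda,\mathbf v)/q$. Since $\|\mathbf v\|_\infty\le n^2+1$, we have $\|\boldsymbol\theta\|\le n^{-5}$.

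Differentiating the Gaussian density $n$ times along $\boldsymbol\theta$ multiplies it by $\|\boldsymbol\theta\|^n$ and by a Hermite polynomial whose second moment is $n!$. Hence $\|\Psi_J^{(n)}\|_\infty\le2^{|J|}\sqrt{n!}\,n^{-5n}$. Summing over $J$,
$$\|\widetilde\Psi^{(n)}\|_\infty\le3^n\sqrt{n!}\,n^{-5n}\le n^{-4n}.$$

*Step 4: interpolate.* The inequality of Kolmogorov (1939) states that an $n$ times continuously differentiable function $h$ on $\mathbb R$, with $h$ and $h^{(n)}$ bounded, satisfies
$$\|h'\|_\infty\le\tfrac\pi2\,\|h\|_\infty^{1-1/n}\,\|h^{(n)}\|_\infty^{1/n}.$$
Thus $\|\widetilde\Psi'\|_\infty\le4n^{-4}$. Using $\mathbb E\chi(y)=0$ and (3),
$$\mathbb E[\chi(y)\Psi(y)]\le\mathbb E\big[\chi(y)(\widetilde\Psi(y)-\widetilde\Psi(0))\big]+2^{-K}\le4n^{-4}+2^{-K}<d^{-3}.$$
This contradicts (1). ∎

We now use a learner to decide satisfiability.

> **Algorithm 1: deciding satisfiability with a batch learner**
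>
> 1. Compute $(A,\mathbf c)$ from $\phi$, and draw the keys $\mathbf f$.
> 2. Run the learner on examples from $P_{\mathbf f}$ to obtain a predictor $\pi$.
> 3. Clip the predictions of $\pi$ to $[-d,d]$, and compute their average loss on $d^7$ fresh examples.
> 4. Output "satisfiable" if the average is at most $1-\frac1{2d}$, and "unsatisfiable" otherwise.

**Theorem 3.** *Suppose a learner runs in time $\mathrm{poly}(d)$ and has information cost $O(d^{1-\epsilon})$. Suppose that on every distribution in $\mathcal G(d,d^\epsilon)$ it has risk at most $1-1/d$ with probability at least $2/3$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Algorithm 1 runs in polynomial time. The clipped loss has variance $O(d^4)$. By Chebyshev's inequality, the average in Step 3 is within $1/(10d)$ of the clipped risk with probability $1-o(1)$.

Suppose $\phi$ is satisfiable. Clipping increases the risk by at most $4\mathbb E[y^2\mathbf 1_{|y|>d}]=o(1/d)$. By the first part of Theorem 2, the algorithm accepts with probability at least $2/3-o(1)$.

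Suppose $\phi$ is unsatisfiable. Let $\Phi_\pi(\mathbf x)$ be the expected clipped prediction divided by $d$. Let $\mathcal E$ be the event that $\mathbb E_{P_{\mathbf f}}[y\Phi_\pi(\mathbf x)]\ge d^{-3}$. If $\pi$ and $\mathbf f$ were drawn independently from their marginals, $\mathcal E$ would have probability at most $2^{-K}$, by Theorem 2. Applying the data processing inequality to the indicator of $\mathcal E$ gives
$$K\Pr[\mathcal E]-1\le I(\mathbf f;\pi)\le I(\text{sample};\pi)=O(d^{1-\epsilon}).$$
So $\Pr[\mathcal E]=o(1)$. Outside $\mathcal E$ the clipped risk is at least $1-2d\,\mathbb E[y\Phi_\pi]>1-2/d^2$. The algorithm therefore accepts with probability $o(1)$. ∎

Since $m$ samples give a $1$-differentially private learner information cost $O(m)$, we obtain the following counterpart to the third part of Theorem 1.

**Corollary 1.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time $1$-differentially private learner with $d^{1-\epsilon}$ samples has risk at most $1-1/d$, with probability $2/3$, on every distribution in $\mathcal G(d,d^\epsilon)$.*

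The online problem is handled by a union bound.

**Theorem 4.** *Let $k=\lfloor d^\epsilon\rfloor$. Suppose an online learner with budget $d^{1-\epsilon}\log T$ runs in time $\mathrm{poly}(d,T)$ per round and has expected regret at most $\mathrm{poly}(d)T^{1-\delta}$ for a constant $\delta>0$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Choose $T=\mathrm{poly}(d)$, with $T\ge d$, so that the regret bound is at most $d^{-75}T$. In each round draw $(\mathbf x,y)$ from $P_{\mathbf f}$ and present $(\mathbf x/d^{19},y/d^{37})$. If this violates the norm bounds, present $(\mathbf 0,0)$ instead. By Gaussian concentration, with probability $1-o(1)$ this never happens. Accept if $\hat y_t$ has the sign of $y_t$ in at least $3T/4$ rounds, counting zero as positive.

Suppose $\phi$ is satisfiable and $P_{\mathbf f}\in\mathcal G(d,d^\epsilon)$. Then $\mathbf w/d^{18}$ is a comparator with zero loss. By Markov's inequality, with probability $1-o(1)$ the total loss, multiplied by $d^{74}$, is at most $T/\sqrt d$. Hence only $o(T)$ rounds with $|y|>0.1$ have the wrong sign. With probability $1-o(1)$, at most $T/10$ rounds have $|y|\le0.1$. So we accept with probability $1-o(1)$.

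Suppose $\phi$ is unsatisfiable. Apply Theorem 2, with $\chi=\operatorname{sign}$, to the expected sign of the prediction for each round and each predictor within the budget. There are $2^{o(K)}$ such functions. So with probability $1-o(1)$, every available predictor gets the sign right with probability at most $\frac12+o(1)$. Each example is drawn after $\pi_t$ is chosen. By Azuma's inequality, we accept with probability $o(1)$. ∎

Theorem 2 also gives a statement that makes no reference to a learner.

**Corollary 2.** *Given $d$ labeled points in $\mathbb R^d$ with $O(\log d)$-bit coordinates, it is NP-hard under randomized reductions to distinguish the following cases:*

1. *a $d^\epsilon$-sparse halfspace with $O(\log d)$-bit weights classifies all the points correctly;*
2. *no program of $d^{1-\epsilon}$ bits, whatever its running time, classifies $51\%$ of them correctly.*

*Proof.* Draw $d$ examples from $P_{\mathbf f}$, label them by $\operatorname{sign}(y)$, and round them to multiples of $d^{-23}$. With probability $1-o(1)$, all have $|y|\ge d^{-2}$ and $\|\mathbf x\|\le d^{19}$. In the satisfiable case, $\mathbf w$ rounded in the same way then classifies them all correctly. In the unsatisfiable case, Theorem 2 and Hoeffding's inequality show that a fixed program reaches $51\%$ with probability at most $2^{-K}+2^{-\Omega(d)}$. A union bound finishes the proof. ∎

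**Parameter settings for hard instances.** The construction in Section 6 has a size parameter $R$. The sparsity it produces is polynomial in $N$, however large $R$ is. Taking $R=2^{\lceil\sqrt N\rceil}$ gives $k=(\log d)^{O(1)}$, with an exponent depending on $\epsilon$. So Theorems 3 and 4 and Corollary 1 hold for polylogarithmic sparsity, unless 3SAT has a randomized algorithm running in time $2^{O(\sqrt N)}$.

## 6 Proof of Reduction 1

We begin with an exponentially large linear system that has one variable per assignment. We repeatedly halve the length of the strings that index the variables, and then amplify the resulting gap.

Several ingredients are borrowed:

- Expanders preserve the $\ell_1$ norm of sparse vectors (Berinde et al., 2008).
- Long strings can be hashed by encoding them and then hashing short blocks (Ishai et al., 2008).
- Recursive hashing of a computation is familiar from succinct proofs (Valiant, 2008).
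- Gaps can be amplified by products (Arora et al., 1997).

In this section *mass* means $\ell_1$ norm, and operator norms are from $\ell_1$ to $\ell_1$. An operator has the same norm when applied to one factor of a tensor product. For $F:X\to Y$ and $\mathbf z\in\mathbb R^X$, define $F_*\mathbf z\in\mathbb R^Y$ by $(F_*\mathbf z)(y)=\sum_{F(x)=y}\mathbf z(x)$.

### 6.1 Hashing

Given $h_1,\dots,h_D:X\to Y$, call $a\in[D]$ a *seed*, and let
$$H=(h_{1*},\dots,h_{D*}):\mathbb R^X\to\mathbb R^{[D]\times Y},\qquad \Gamma(V)=\{(a,h_a(x)):a\in[D],\,x\in V\}.$$
A set $S\subseteq X$ *expands with loss* $\theta$ if $|\Gamma(V)|\ge(D-\theta)|V|$ for all $V\subseteq S$.

**Lemma 1.** *Let $D$ and $\theta$ be constant integers, let $|X|\le R^{\theta-1}$, and let the $h_a$ be independent random functions. With probability $1-O(1/R)$, every set of size at most $|Y|/R$ expands with loss $\theta$.*

*Proof.* For a set of size $s\le|Y|/R$, reveal its $Ds$ hash values one at a time. Each repeats an earlier value of the same function with probability at most $1/R$. So $\theta s$ repeats occur with probability at most $2^{Ds}R^{-\theta s}$. Summing over all sets gives at most $\sum_{s\ge1}(2^D/R)^s$. ∎

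**Lemma 2.** *Let $D$ be a multiple of 8, let $S$ expand with loss $D/8$, and let $W\subseteq[D]\times Y$. Then there are $U\subseteq S$ with $|U|\le|W|$ and a linear map $G:\mathbb R^{[D]\times Y}\to\mathbb R^{S\setminus U}$ with the following properties. It has norm at most $2/D$, it ignores the coordinates in $W$, and $GH\mathbf z=\mathbf z|_{S\setminus U}$ for every $\mathbf z$ supported on $S$.*

*Proof.* Choose $U\subseteq S$ to maximize $\frac34D|U|-|\Gamma(U)\setminus W|$. The maximum is nonnegative and $|\Gamma(U)|\ge\frac78D|U|$, so $|U|\le8|W|/D\le|W|$. By maximality, every $V\subseteq S\setminus U$ satisfies
$$|\Gamma(V)\setminus(W\cup\Gamma(U))|\ge\tfrac34D|V| .$$
By Hall's theorem, each $x\in S\setminus U$ can be made the sole owner of $3D/4$ elements of $\Gamma(\{x\})$ outside $W\cup\Gamma(U)$.

Let $G_0$ send the basis vector of an element owned by $x$ to $\mathbf e_x/D$, and all other basis vectors to zero. For $x\in U$ we have $G_0H\mathbf e_x=0$. For $x\in S\setminus U$, the vector $G_0H\mathbf e_x$ is $\frac34\mathbf e_x$ plus a vector of mass at most $\frac14$. So on $\mathbb R^{S\setminus U}$ the operator $G_0H$ is within $\frac12$ of the identity, and has an inverse of norm at most 2. Let $G$ be $G_0$ followed by this inverse. ∎

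We next hash long strings. By Spielman (1996), there are an integer $C$ and a constant $\gamma>0$ with the following property. For each $\ell$, one can construct in polynomial time a circuit of at most $C\ell$ XOR gates that encodes $\ell$ bits in a binary code $E$ of length at most $C\ell$ and relative distance at least $2\gamma$.

Set $p=12C$ and $\theta=2p+1$, and let $D\ge32\theta/\gamma$ be a constant multiple of 8. Let $\kappa$ be a large power of two, and let $\Sigma$ be the alphabet of bit strings with $|\Sigma|=\kappa^{2p}$. Using bitwise XOR, $E$ also encodes strings over $\Sigma$, with the same distance. Cut each codeword into blocks of $p$ symbols, repeating the last symbol to fill the last block. Distinct codewords differ in at least a $\gamma$ fraction of their blocks.

Draw random functions $h_1,\dots,h_D:\Sigma^p\to\Sigma$. By Lemma 1, with probability $1-o(1)$ every set of at most $\kappa^p$ blocks expands with loss $\theta$. Assume this from now on.

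Let $\hat h_a(x)$ be the result of applying $h_a$ to each block of $E(x)$. It has length at most $|x|/12+1$. For $L\subseteq\Sigma$ and a given length, let $\mathcal P_L$ be the set of strings $x$ of that length such that all symbols of $x$ and $E(x)$ lie in $L$.

**Lemma 3.** *If $|L|\le\kappa$, then $\mathcal P_L$ expands with loss $D/8$ under $\hat h_1,\dots,\hat h_D$.*

*Proof.* In any nonempty set $V\subseteq L^p$, at most $2\theta|V|$ pairs (block, seed) are involved in a collision. So some block collides for at most $2\theta$ seeds. Removing such blocks one at a time orders $L^p$ so that each block collides with a later block for at most $2\theta$ seeds. Call the block *bad* for those seeds.

Now let $V\subseteq\mathcal P_L$. For each seed, join the strings of $V$ that have the same hash into a path. The total number of edges is $e=D|V|-|\Gamma(V)|$. For each edge, in at least a $\gamma$ fraction of the positions the two codewords have different blocks that collide. At each such position, one of the two blocks is bad for that seed.

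Each pair (string, seed) lies on at most two edges, and at each position at most $2\theta|V|$ such pairs are bad. Averaging over positions gives $\gamma e\le4\theta|V|$. Hence $e\le D|V|/8$. ∎

### 6.2 Shortening the strings

A *circuit* has wires, namely its inputs and gates, that carry symbols of $\Sigma$. Each gate applies an arbitrary function, given by a table, to at most $p$ earlier wires. The output is a list of wires. Some wires are marked as checks, and the circuit *accepts* if they are all zero. Its size is the larger of its number of wires and its number of outputs. An input is *$L$-good* if it is accepted and all wire values lie in $L$.

A *system* consists of nodes and arcs. Each node $u$ has a length $\ell_u$ and lies on at least one arc. An arc $(u,v,F)$, with $u\ne v$, carries a circuit $F:\Sigma^{\ell_u}\to\Sigma^{\ell_v}$. The *width* of the system is the largest circuit size. The system is *satisfiable* if there are strings $x_u$ such that, on every arc, $F$ accepts $x_u$ and outputs $x_v$.

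For a family $\mathbf z$ of real vectors $\mathbf z_u$ indexed by $\Sigma^{\ell_u}$, define
$$\mathrm{err}_L(\mathbf z)=\max_{(u,v,F)}\Big(\|F_*\mathbf z_u-\mathbf z_v\|_1+\sum_{x\text{ not }L\text{-good for }F}|\mathbf z_u(x)|\Big).$$
For $Q\ge1$, the system is *$Q$-sound* if $\max_u\|\mathbf z_u\|_1\le Q\,\mathrm{err}_L(\mathbf z)$ for all $\mathbf z$ and all $L$ with $|L|\le\kappa$.

**Lemma 4.** *There is an absolute constant $b_0$ such that a system of width $b>b_0$ with $m$ arcs can be transformed in polynomial time into one of width at most $b/2$ with $O(m)$ arcs. Satisfiability is preserved, and a $Q$-sound system becomes $O(Q)$-sound. The implied constants are absolute.*

*Proof.* Let $r$ be a large constant. Cut every string of length at most $b$ into $r$ possibly empty pieces of length at most $\lceil b/r\rceil$, in a way that depends only on its length.

The *record* of an input to a circuit consists of the input, the string of gate values and the output. It has $3r$ pieces. A triple of strings is the record of an accepted input exactly when it meets the following local conditions: each gate value is correct, each check is zero, and each output symbol equals its wire. Every condition involves at most $p+1$ symbols.

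*The new system* has two kinds of nodes.

- For each old arc $e$, each $J\subseteq[3r]$ with $|J|\le p+1$, and each $\mathbf a\in[D]^{[3r]\setminus J}$, there is a node $(e,J,\mathbf a)$. It is meant to hold the record of $e$, with each piece $j\notin J$ replaced by its hash under $\hat h_{a_j}$.
- For each old node $u$ and each $\mathbf a\in[D]^r$, there is a node $(u,\mathbf a)$. It is meant to hold the hashes of the pieces of $x_u$.

It also has two kinds of arcs.

- From $(e,J,\mathbf a)$ there is an arc for each $j\in J$ and each seed. Its circuit hashes piece $j$ with that seed and copies the rest, leading to the corresponding node with set $J\setminus\{j\}$. It also checks every local condition whose symbols all lie in the pieces in $J$.
- For $e=(u,v,F)$, two arcs leave $(e,\emptyset,\mathbf a)$. They copy the hashes of the input pieces and of the output pieces to the nodes of $u$ and of $v$ with the matching seeds.

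The intended strings show that satisfiability is preserved. There are $O(1)$ new arcs per old arc.

In a new circuit, the hashed pieces take at most $b/4+O(r)$ symbols. The unhashed pieces, the encoding and the checks take $O(p\lceil b/r\rceil)$ wires. Choosing first $r$ and then $b_0$ large makes the width at most $b/2$.

*Soundness.* Fix $L$ and a family $\mathbf z'$ for the new system, and let $\eta=\mathrm{err}_L(\mathbf z')$. Write $\approx$ for equality up to mass $O(\eta)$.

For each piece length, apply Lemmas 2 and 3 with $S=\mathcal P_L$ and $W=\emptyset$. This gives a map $G$ of norm at most 1, with range in $\mathbb R^{\mathcal P_L}$, such that $GH$ is the identity on $\mathbb R^{\mathcal P_L}$. Subscripts on $G$ and $H$ indicate the pieces on which they act.

Collect the vectors at the nodes $(u,\mathbf a)$, over all $\mathbf a$, into one tensor $\mathbf t_u$. Its factors are indexed by pairs (seed, hash). Define a family for the old system by $\mathbf z_u=G_{[r]}\mathbf t_u$.

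Fix an old arc $e=(u,v,F)$. Collect the vectors at the nodes $(e,J,\mathbf a)$ into a tensor $\mathbf t_J$ in the same way. The arcs of the first kind give $H_j\mathbf t_J\approx\mathbf t_{J\setminus\{j\}}$ for $j\in J$. They also show that $\mathbf t_J$ has mass $O(\eta)$ on strings whose $j$-th piece is outside $\mathcal P_L$, because that piece and its encoding appear on wires. Hence
$$\mathbf t_J\approx G_jH_j\mathbf t_J\approx G_j\mathbf t_{J\setminus\{j\}},\qquad\text{and so}\qquad \mathbf t_J\approx G_J\mathbf t_\emptyset.\tag{4}$$

Consider $G_{[3r]}\mathbf t_\emptyset$. By (4), it is within $O(\eta)$ of $G_{[3r]\setminus J}\mathbf t_J$ for every $J$. The tensor $\mathbf t_J$ has mass $O(\eta)$ on strings that violate a condition inside $J$, and $G_{[3r]\setminus J}$ leaves those pieces unchanged. There are $O(1)$ sets $J$, and every condition lies inside one of them. Deleting all violating strings therefore gives a vector
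$$\boldsymbol\zeta\approx G_{[3r]}\mathbf t_\emptyset$$
supported on records of accepted inputs. All pieces of these records lie in $\mathcal P_L$, so the inputs are $L$-good.

By (4) again, $\mathbf t_\emptyset\approx H_j\mathbf t_{\{j\}}\approx H_jG_j\mathbf t_\emptyset$ for each $j$. The operators $H_jG_j$ have norm at most 2. Applying them in turn gives
$$\mathbf t_\emptyset\approx H_{[3r]}\boldsymbol\zeta.\tag{5}$$
Let $\boldsymbol\alpha$ be the marginal of $\boldsymbol\zeta$ on the input. Its marginal on the output is $F_*\boldsymbol\alpha$. By (5), the arcs of the second kind give
$$\mathbf t_u\approx H_{[r]}\boldsymbol\alpha,\qquad \mathbf t_v\approx H_{[r]}F_*\boldsymbol\alpha.\tag{6}$$
Applying $G_{[r]}$ yields $\mathbf z_u\approx\boldsymbol\alpha$ and $\mathbf z_v\approx F_*\boldsymbol\alpha$. This holds for every old arc, so $\mathrm{err}_L(\mathbf z)=O(\eta)$.

Soundness of the old system now gives $\|\mathbf z_u\|_1=O(Q\eta)$ for all $u$. A record is determined by its input, so $\|\boldsymbol\zeta\|_1=\|\boldsymbol\alpha\|_1=O(Q\eta)$. By (4), (5) and (6), every vector of $\mathbf z'$ has mass $O(Q\eta)$. ∎

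Start with a single arc whose circuit checks the clauses of $\phi$ and has empty output. It reads the zero symbol as false and every other symbol as true. This system has width $O(N)$, and it is satisfiable if $\phi$ is. Otherwise every input is rejected, and the system is 1-sound.

Apply Lemma 4 at most $O(\log N)$ times. The result has width at most $b_0$. Its number of arcs $m$ and its soundness constant $Q$ are at most $N^{C'}$, for an absolute integer $C'$.

Let $R\ge N$ be a power of two, and take $\kappa=R^{C'+2}$. Form a matrix $A_1$ with one column for each pair (node, string). For each arc, its rows compute the entries of $F_*\mathbf z_u-\mathbf z_v$ and the entries of $\mathbf z_u$ at rejected strings. Let $\mathbf c_1$ be the indicator of the columns of one node.

If $\|\mathbf z\|_0\le R$, let $L$ contain every wire value produced by a string in the support of $\mathbf z$. Then $|L|\le Rmb_0\le\kappa$ and $\mathrm{err}_L(\mathbf z)\le\|A_1\mathbf z\|_1$. So for an absolute integer $C_1$ and $M=N^{C_1}$ we have the following.

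- **(a)** $A_1$ has entries in $\{0,\pm1\}$, at most $R^{C_1}$ rows and columns, and norm at most $M$.
- **(b)** If $\phi$ is satisfiable, there is a $0/1$ vector $\mathbf z^*$ of mass at most $M$ with $A_1\mathbf z^*=\mathbf 0$ and $\mathbf c_1\cdot\mathbf z^*=1$.
- **(c)** If $\phi$ is unsatisfiable, then $\|\mathbf z\|_1\le M\|A_1\mathbf z\|_1$ whenever $\|\mathbf z\|_0\le R$.

### 6.3 Amplifying the gap

Put $\tau=\lceil(C_1+2)/\epsilon\rceil$, $\theta'=\tau+C_1+3$, $D'=8\theta'$ and $Y=[R^{\tau+1}]$. Consider matrices whose rows are indexed by $[D']\times Y$ and whose columns are those of $A_1$. Their set $X$ of positions has size at most $R^{\theta'-1}$.

Draw $D'$ random functions from $X$ to $Y$, with associated operator $H$. By Lemma 1, with probability $1-o(1)$ every set of at most $R^\tau$ positions expands with loss $D'/8$.

The final unknown $\mathbf z$ consists of $\tau$ such matrices $Z_1,\dots,Z_\tau$. The matrix $A$ computes
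$$Z_iA_1^\top\quad(1\le i\le\tau),\qquad Z_{i+1}\mathbf c_1-HZ_i\quad(1\le i<\tau),$$
where $HZ_i$ treats $Z_i$ as a vector in $\mathbb R^X$. Let $\mathbf c\cdot\mathbf z$ be the first entry of $Z_1\mathbf c_1$. Pad with zero rows and columns to size $n=R^{\tau+C_1+2}$. Then $R^\tau\ge n^{1-\epsilon}$.

Suppose $\phi$ is satisfiable. Take $Z_1=\mathbf e_1\mathbf z^{*\top}$ and $Z_{i+1}=(HZ_i)\mathbf z^{*\top}$. This is an integer solution of $A\mathbf z=\mathbf 0$ with $\mathbf c\cdot\mathbf z=1$. Its mass is at most $\tau(D'M)^\tau\le M^{3\tau}$.

Suppose $\phi$ is unsatisfiable and $\|\mathbf z\|_0\le R^\tau$. Let $\eta=\|A\mathbf z\|_1$ and $\eta_i=(4M^2)^{\tau-i}\eta$. We show by downward induction that $Z_i$ has mass at most $\eta_i$ outside some set $U_i$ of at most $R^i$ positions. For $i=\tau$, take the support.

Given $U_i$, let $W$ be the set of rows that contain more than $R$ of its positions. Then $|W|<R^{i-1}$. Write each other row as $\mathbf v+\mathbf v'$, where $\mathbf v$ is its part in $U_i$. By (a) and (c),
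$$\|\mathbf v\|_1\le M\|A_1(\mathbf v+\mathbf v')\|_1+M^2\|\mathbf v'\|_1 .$$
Summing, the rows of $Z_i$ outside $W$ have total mass at most $M\eta+(M^2+1)\eta_i\le3M^2\eta_i$.

If $i>1$, it follows that $HZ_{i-1}$ has mass at most $3M^2\eta_i+\eta\le\eta_{i-1}$ outside $W$. Lemma 2, applied to $W$ and the support of $Z_{i-1}$, gives the required set $U_{i-1}$.

If $i=1$, then $W$ is empty, and so
$$|\mathbf c\cdot\mathbf z|\le\|Z_1\|_1\le(4M^2)^\tau\eta\le M^{3\tau}\|A\mathbf z\|_1 .$$

Finally, let $R$ be the least power of two that is at least $M^{3/\epsilon}$. Then $M^{3\tau}\le n^\epsilon$, which gives both properties of Reduction 1. The construction takes time polynomial in $R$, and hence in $N$. ∎

## 7 Conclusions

Seeing every feature and choosing any form of predictor does not let an efficient learner match the size of a sparse regressor. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, it needs nearly as many bits as dense regression, even for noiseless Gaussian data. Under pure differential privacy this becomes a nearly linear lower bound on the number of samples.

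Two questions remain outside the reach of this proof. Approximate differential privacy does not bound the information cost, so Corollary 1 does not extend to it. The proof also gives no lower bound on the regret or sample complexity of efficient learners with no limit on information.

## References

- B. Applebaum, B. Barak and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS, 2008.
- S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS, 1997.
- R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff. Learners that use little information. ALT, 2018.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton, 2008.
- R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
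- M. Bun. A computational separation between private learning and online learning. NeurIPS, 2020.
- M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC, 2016.
- X. Cao, J. Li, L. Liang, M. Xu and X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.
- D. Foster, S. Kale and H. Karloff. Online sparse linear regression. COLT, 2016.
- D. Foster, H. Karloff and J. Thaler. Variable selection is hard. COLT, 2015.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.
- I. Hair and A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
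- S. Hirahara. NP-hardness of learning programs and partial MCSP. FOCS, 2022.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Cryptography with constant computational overhead. STOC, 2008.
- S. Ito et al. Efficient sublinear-regret algorithms for online sparse linear regression with limited observation. NeurIPS, 2017.
- S. Kale. Open problem: efficient online sparse regression. COLT, 2014.
- S. Kale, Z. Karnin, T. Liang and D. Pál. Adaptive feature selection: computationally efficient online sparse linear regression under RIP. ICML, 2017.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- D. Kifer, A. Smith and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.
- A. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. Uchen. Zap. Moskov. Gos. Univ., 1939.
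- B. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.
- OpenAI. Closest vector problem. Manuscript, Chapter 7, August 2026.
- A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
- Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. Quantum Inf. Comput., 2009.
- Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. Preprint, 2026.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory, 1996.
- J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.
- P. Valiant. Incrementally verifiable computation or proofs of knowledge imply time/space efficiency. TCC, 2008.
- Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.
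- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
- N. Zolghadr, G. Bartók, R. Greiner, A. György and C. Szepesvári. Online learning with costly features and labels. NeurIPS, 2013.
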